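# Rare subgroups in structured logistic-normal mixture models: the statistical threshold and a conditional polynomial-time threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Narisetty, He and Shen select the predictive variables of a high-dimensional logistic-normal mixture with a spike and slab posterior, which they compute by Gibbs sampling. We determine how far selection and its computation extend to a rare subgroup. We work in a submodel with binary covariates that are independent within subgroups, $k$ equal and small predictive coefficients, and a sufficiently large polynomial number of candidates. For any efficiently simulable outcome distribution, one effective sample size, which ignores the covariates, gives the polynomial-time threshold. Above it, a rank screen selects the true variables. Polynomially below it, and assuming the hypergraphic planted clique conjecture, every classification rule learned in polynomial time is asymptotically no better than chance. For normal outcomes with no prognostic effects we also find the exponent of the statistical threshold, and show that the posterior recovers almost all predictive variables up to it. Between the two thresholds the conjecture therefore rules out every polynomial-time sampler for the posterior. When $k$ is subpolynomial, the computational threshold is the Ingster–Donoho–Jin detection boundary.

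**Keywords and phrases:** Average-case reduction, Bayesian variable selection, higher criticism, predictive variable, subgroup analysis.

## 1. Introduction

A common aim of subgroup analysis is to find a small group of subjects who respond strongly to a treatment. In the structured mixture model of Shen and He [14], a logistic regression on predictive variables governs latent membership. Zhang, Narisetty, He and Shen [18] extended this model to high dimensions. They established strong selection consistency of a spike and slab posterior, and proposed Gibbs sampling as a way around non-convex optimization. Their constants depend on a bound for the logit of the membership probability (see their Lemma A.3), so both subgroups must contain a fixed fraction of the sample. Their first application points to a different regime. The fitted logit intercept is $-3.12$, which corresponds to about 4% of subjects, and the effect in that subgroup is about $3.7$ noise standard deviations. We ask whether selection, and its efficient computation, survive as the subgroup becomes rare.

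Without covariates, rare effects are described by the detection boundary of Ingster [8] and Donoho and Jin [7]. Kotekal [9] studied how side information of a specified form moves this boundary. Takeishi [15] proposed a test for the existence of a subgroup with high-dimensional covariates. On the computational side, Yi et al. [16] proved statistical query bounds for sparse Gaussian classes with corrupted labels. Diakonikolas et al. [6] considered Gaussian halfspaces of mass $\varepsilon$ in dimension $p$ with randomly flipped labels. Their algorithm uses about $p/\varepsilon^2$ samples, and their statistical query and low-degree lower bounds are about $\sqrt p/\varepsilon^2$; see [12] for recent estimators. Saad and Nosratinia [13] found the threshold of local algorithms for a hidden community whose vertices carry side information with bounded likelihood ratios. These computational bounds concern restricted classes of algorithms. Reductions from planted clique cover all polynomial-time algorithms, but those for planted submatrices [11, 4, 2, 3] have no outcome attached to the rows.

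This paper makes three contributions. The first and main one is a reduction that accommodates an arbitrary outcome and matches a simple rank screen up to subpolynomial factors. Under the hypergraphic planted clique conjecture, it excludes variable selection and also any useful rule for classifying new subjects, including rules produced by trees or forests. The difficulty is that outcomes sort subjects into strata whose membership probabilities have different polynomial orders. All strata must be hard at once, with the same hidden variables. We obtain them by unfolding one hypergraph at every order simultaneously. We know of no earlier tight reduction with side information of this kind.

Second, for normal outcomes we find the statistical threshold and show that the posterior of [18] attains it for almost full recovery. The strengths of the outcome and of the covariates add in this threshold, whereas only the outcome enters the computational one. Third, we deduce that, under the conjecture, the posterior cannot be sampled in polynomial time between the thresholds. In part of that region the ordinary planted clique conjecture suffices, and the covariates can be independent fair signs.

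The lower bounds apply to any class of models containing our submodel. The upper bounds show that they are tight within the submodel, and do not treat an unknown high-dimensional prognostic part.

Section 2 describes the submodel, the procedures and the conjecture. Section 3 states the results, and Section 4 discusses them. All proofs are in Appendix A.

## 2. Methodology

### 2.1. A structured mixture with a rare subgroup

We observe $n$ independent copies of $(x,w)$. Here $x\in\{-1,1\}^p$ contains the candidate predictive variables and $w$ contains the treatment and the response. We call $w$ the outcome. For an unknown set $S\subset[p]$ of size $k$,

$$
\delta\sim\mathrm{Bernoulli}(\varepsilon),\qquad w\mid\delta\sim F_\delta,\qquad \mathbb E[x_j\mid\delta]=\theta\,\delta\,1\{j\in S\},\tag{1}
$$

and $w,x_1,\dots,x_p$ are independent given the latent label $\delta$. Subjects with $\delta=1$ are called members. Write $\theta=\tanh\mu$ and $\pi(u)=e^u/(1+e^u)$. Since $1+\theta x_j=e^{\mu x_j}/\cosh\mu$, membership is exactly logistic:

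$$
P(\delta=1\mid x)=\pi\Big(\operatorname{logit}\varepsilon-k\log\cosh\mu+\mu\sum_{j\in S}x_j\Big).\tag{2}
$$

By *normal outcomes* we mean $w=(t,y)$, where $t\sim\mathrm{Bernoulli}(1/2)$ is independent of $\delta$ and $y\mid(t,\delta)\sim N(t\delta\Delta,1)$. This is model (1) of [18] with no prognostic effects, $\alpha_1=\Delta$, $\alpha_2=0$ and $\sigma_y=1$.

In all lower bounds, $S$ is uniform over the $k$-subsets of $[p]$ and all other parameters are known. The upper bounds hold for every $S$.

### 2.2. The posterior and the rank screen

For normal outcomes, the working model of [18] with an intercept as the only prognostic covariate is

$$
y=\beta+t\delta\alpha_1+t(1-\delta)\alpha_2+N(0,\sigma^2),\qquad P(\delta=1\mid x)=\pi\Big(\gamma_0+\sum_{j\in I}\gamma_jx_j\Big).
$$

Each of $\beta,\gamma_0,\dots,\gamma_p$ is included independently with probability $q\asymp1/p$, and $I\subset[p]$ is the set of included predictive variables. An included $\gamma_j$ has prior $N(0,\tau^2)$ and an included $\beta$ has prior $N(0,\sigma^2\tau^2)$. Excluded coefficients do not enter the likelihood. The remaining priors are $\alpha_1,\alpha_2\sim N(0,\sigma^2\sigma_\alpha^2)$ and $\sigma^2\sim\mathrm{IG}(a_0,b_0)$, with fixed hyperparameters. We allow any $1\le\tau\le n^{O(1)}$. This covers the default choice in [18], and the orders in its Condition 3 for any fixed $\tilde C$. We denote the posterior by $\Pi(\cdot\mid\text{data})$.

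The *rank screen* orders the subjects by decreasing $P(\delta=1\mid w)$, breaking ties by index. It selects variable $j$ if

$$
\max_{m\le n}\ \frac1{\sqrt m}\sum_{i\le m}x_{(i)j}\ \ge\ \sqrt{2\log(n^2p)}.
$$

For normal outcomes we apply it to the treated arm. It then orders the subjects by $y$ and needs no parameter values.

### 2.3. Learners and the computational assumption

A *learner* maps the sample to a rule $\hat f:\{-1,1\}^p\to\{0,1\}$. We measure a rule by its Youden index on a new subject,

$$
J(f)=P(f(x)=1\mid\delta=1)-P(f(x)=1\mid\delta=0).
$$

Guessing has index $0$ and a perfect rule has index $1$. Good variable selection gives a good rule. Indeed, if $|I\cap S|\ge k/2$ and $f_I(x)=1\{\sum_{j\in I}x_j\ge k\theta/4\}$, then Hoeffding's inequality gives

$$
J(f_I)\ge1-2\exp\{-k^2\theta^2/(32|I|)\}.\tag{3}
$$

Polynomial-time algorithms may be randomized and may receive polynomially many bits of advice depending on the input size. A polynomial-time learner outputs a circuit for $\hat f$. We assume that one can sample from $F_0$ and $F_1$ and evaluate $P(\delta=1\mid w)$ in polynomial time. Real numbers are rounded to polynomially many bits (see [11]), and we suppress the exponentially small errors that result.

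In the planted clique problem of order $s$, one observes a sign for each $s$-subset of $[N]$. Under $H_0$ the signs are independent and fair. Under $H_1$, a uniformly random $K$-set, the clique, is chosen and the signs of all its $s$-subsets are reset to $+1$.

**Conjecture HPC$_s$.** For each fixed $\xi\in(0,1/2)$ and $K=\lfloor N^{1/2-\xi}\rfloor$, the sum of the two error probabilities of any polynomial-time test has limit inferior at least $1$.

The case $s=2$ is the planted clique conjecture. Versions with $s\ge3$ are used in [17, 10, 1]. If the bound $1$ is weakened to $1/2$, as some authors do, our proofs bound the limiting success probability by $1/2$ instead of $0$.

## 3. Theoretical results

### 3.1. General outcomes

Let $\eta_w$, $\eta_x$ and $\eta_{xw}$ be the conditional probabilities of $\delta=1$ given $w$, given $x$, and given both. Define the effective sample sizes

$$
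n_w=n\mathbb E\eta_w^2,\qquad n_x=n\mathbb E\eta_x^2,\qquad n_{xw}=n\mathbb E\eta_{xw}^2,\qquad n_*=n\mathbb E(\eta_{xw}-\eta_x)^2 .
$$

The first three lie between $n\varepsilon^2$ and the expected subgroup size $n\varepsilon$. All parameters, including $F_0$ and $F_1$, may depend on $n$.

**Condition 1.** For some fixed $c\in(0,1)$, we have $k\le n$, $k^2n^c\le p\le n^{O(1)}$, $\theta\ge1/n$ and $\theta\log^2n\to0$.

**Theorem 3.1.** *Under Condition 1, if $\theta^2n_w/\log^2n\to\infty$, then the rank screen returns $S$ with probability tending to one.*

**Theorem 3.2.** *Suppose that Condition 1 holds and $\theta^2n_w\le n^{-c}$. Assume HPC$_{2d}$ with $d=\lceil10/c\rceil$. Then every polynomial-time learner satisfies*

$$
P\big(|J(\hat f)|\ge\theta\log^2n\big)\to0.\tag{4}
$$

Together these theorems place the smallest efficiently usable coefficient at $n_w^{-1/2}$, up to subpolynomial factors. They cover binary and censored survival outcomes, which [18] lists as future work. The rule that reads one true variable has index $\theta/2$. Thus (4) says that no efficient learner exceeds the value of a single predictive variable by more than a polylogarithmic factor.

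Without a restriction on computation, the same conclusion holds with $n_{xw}$ in place of $n_w$.

**Theorem 3.3.** *Under Condition 1, if $\theta^2n_{xw}=o(\log n)$, then every learner satisfies (4).*

### 3.2. Normal outcomes

**Condition 2.** Outcomes are normal and $\Delta$ is bounded below by a positive constant. For fixed $0<g\le b<1$, $r\ge0$ and $0\le\kappa<1$,

$$
\varepsilon=n^{-b},\qquad \Delta^2=(2r+o(1))\log n,\qquad k\mu^2=2g\log n,\qquad k=n^{\kappa+o(1)}.
$$

Moreover, $k\ge\log^6n$ and $kn\le p\le n^{O(1)}$.

Here $b$ measures rarity, $r$ the treatment effect, and $g$ the total strength of the predictive variables. A fixed effect corresponds to $r=0$. Condition 2 implies Condition 1 for all small $c$.

The design is well conditioned. The vector $(1,x)$ has bounded sub-Gaussian norm, and its second moment matrix is within $o(1)$ of the identity in operator norm. For $\kappa<1/2$, the beta-min condition of [18] also holds with any fixed constant. What is lost is the bound on the logit.

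Define

$$
\nu(b,s)=1-b+\min_{0\le\lambda\le1}\{s\lambda(1+\lambda)-b\lambda\}=
\begin{cases}
1-2b+2s,& 0\le s\le b/3,\\
1-(b+s)^2/(4s),& b/3\le s\le b,\\
1-b,& s\ge b.
\end{cases}
$$

**Lemma 3.4.** *Under Condition 2, $n_w=n^{\nu(b,r)+o(1)}$ and $n_x=n^{\nu(b,g)+o(1)}$. Both $n_{xw}$ and $n_*$ are $n^{\nu(b,r+g)+o(1)}$.*

**Theorem 3.5.** *Suppose that Condition 2 holds and $\kappa<\nu(b,r+g)$. Then, for some constant $C$,*

$$
\Pi\Big(|I|\le\frac{Ck\log n}{\log k},\ \ |S\setminus I|<\frac{Ck^2\log^2n}{n_*}\ \Big|\ \text{data}\Big)\xrightarrow{P}1 .
$$

*The bound on $|S\setminus I|$ is $o(k)$, and it forces $S\subset I$ if $2\kappa<\nu(b,r+g)$. If the other parameters are known, maximizing the conditional likelihood over $k$-sets returns $S$ with probability tending to one.*

By (3), a posterior draw then gives a rule whose index tends to one. Combining these results gives the phase diagram.

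**Theorem 3.6.** *Assume Condition 2.*

1. *If $\kappa<\nu(b,r)$, the rank screen returns $S$ with probability tending to one.*
2. *If $\kappa>\nu(b,r+g)$, then $J(\hat f)\xrightarrow{P}0$ for every learner.*
3. *Suppose that $\nu(b,r)<\kappa<\nu(b,r+g)$ and that HPC$_s$ holds for all $s$. Then $J(f_I)\xrightarrow{P}1$ for a posterior draw $I$, while $J(\hat f)\xrightarrow{P}0$ for every polynomial-time learner. Given the data, the total variation distance between the posterior of $I$ and the output of any polynomial-time algorithm tends to one in probability.*
4. *In part 3, the ordinary planted clique conjecture suffices if*
$$\max(\kappa,\,1-b-\kappa)<b-r-2\sqrt{r(1-b)}.$$
5. *If $\nu(b,g)<0$, then parts 1–4 and Theorem 3.5 remain true when $x$ is uniform on $\{-1,1\}^p$ and $\delta$ is drawn from (2).*

Part 3 applies to the Gibbs sampler of [18], run for polynomially many sweeps from any efficiently computed starting point.

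When $g=b$, the statistical threshold is $\kappa=1-b$. Selection is then possible as soon as the subgroup has polynomially more members than there are predictive variables. Under the conjecture, efficient methods reach this threshold exactly when $r\ge b$.

For $\kappa=0$ and $b>1/2$, the function $\nu(b,\cdot)$ changes sign at

$$
\rho^*(b)=\begin{cases}b-1/2,&b\le3/4,\\(1-\sqrt{1-b})^2,&b\ge3/4.\end{cases}
$$

This is the boundary of [8, 7] for detecting the subgroup from the responses alone. Off the boundaries, selection is possible if and only if $r+g>\rho^*(b)$. Under the conjecture, it is possible in polynomial time if and only if $r>\rho^*(b)$.

For an example, take $b=0.7$, $g=0.15$, $k=\lceil\log^6n\rceil$, $p=n^2$, and independent fair signs as covariates. The subgroup has about $n^{0.3}$ members. For $r>0.05$, a posterior draw is a list of polylogarithmic size that contains all of $S$ with high probability. The rank screen succeeds for $r>0.2$. Under the hypergraphic conjecture every efficient learner fails for $r<0.2$, and ordinary planted clique gives this for $r\le0.08$.

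## 4. Discussion

In our submodel, the ability of the posterior in [18] to find the predictive variables extends to rare subgroups, up to the information-theoretic threshold. Under the stated conjectures, efficient computation stops at the threshold of marginal screening. With subpolynomially many predictive variables, a rare subgroup can be characterized efficiently only if it is already visible in the histogram of responses, apart from the boundary case.

Several questions remain. We have not determined logarithmic factors at the thresholds, or shown that the posterior excludes every inactive variable. We do not know whether ordinary planted clique implies all of Theorem 3.2, or whether the restriction $\nu(b,g)<0$ can be removed for independent covariates.

## Appendix A: Proof of main results

Throughout, $n$ is sufficiently large. A *member row* is a draw of $x$ given $\delta=1$, and $\mathbb E_1$ denotes expectation given $\delta=1$.

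### A.1. Proof of Theorem 3.1

Put $u=\sqrt{2\log(n^2p)}$ and condition on the outcomes. For $j\notin S$, the $x_{ij}$ are independent fair signs. By Hoeffding's inequality and a union bound over $j$ and $m$, the probability of any false selection is at most $1/n$.

The hypothesis gives $n_w\to\infty$. We also have

$$
\mathbb E\eta_w^2=\int_0^12sP(\eta_w>s)\,ds\le n^{-2}+2\log n\,\sup_s s^2P(\eta_w>s).
$$

Hence some $s\in(0,1)$ satisfies $ns^2P(\eta_w>s)\ge n_w/(5\log n)$. Let $m$ be the number of subjects with $\eta_w>s$. These are the first $m$ subjects in the ranking. Since $\mathbb Em\to\infty$, with probability tending to one we have $ms^2\ge n_w/(10\log n)$, and thus $\theta s\sqrt m\ge2u$.

For $j\in S$, the entries $x_{ij}$ of these subjects are conditionally independent with means at least $\theta s$. By Hoeffding's inequality, $j$ is missed with probability at most $e^{-u^2/2}=1/(n^2p)$. A union bound completes the proof. □

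### A.2. Two lemmas

Set $L=\lfloor(\theta\log n)^{-2}\rfloor$, so that $L\ge(\theta\log n)^{-2}/2$. To *validate* a rule $f$ on rows $x'_1,\dots,x'_L$, draw fresh uniform vectors $u_1,\dots,u_L\in\{-1,1\}^p$ and accept if

$$
\Big|\frac1L\sum_{a\le L}\{f(x'_a)-f(u_a)\}\Big|\ge\tfrac12\theta\log^2n .
$$

**Lemma A.1.** *Fix $f$. If the $x'_a$ are independent and uniform, validation accepts with probability at most $2e^{-\log^2n/16}$. If they are independent member rows and $|J(f)|\ge\theta\log^2n$, it fails to accept with at most the same probability.*

*Proof.* The summands are independent, lie in $[-1,1]$, and have mean $0$ or $J(f)$ respectively. Apply Hoeffding's inequality. □

The next lemma is a form of the rejection kernels of [11, 2, 3], arranged to be exact under the null.

**Lemma A.2.** *There is a polynomial-time random map from $\{-1,1\}$ to $\{-1,1\}^L$ with the following properties. It sends a fair sign to exactly the uniform law $U$. It sends $+1$ to a law within total variation $e^{-\log^2n/20}$ of the law $U_\theta$ of $L$ independent signs with mean $\theta$.*

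*Proof.* The density of $U_\theta$ with respect to $U$ is $\prod_a(1+\theta v_a)\le\exp(\theta\sum_av_a)$. It is at most $3/2$ on $G=\{\theta\sum_av_a\le0.4\}$. Hoeffding's inequality gives

$$
U_\theta(G^c)\le\exp\{-(0.4-L\theta^2)^2/(2L\theta^2)\}\le e^{-\log^2n/20}.
$$

Thus $U_+=U_\theta(\cdot\mid G)\le2U$, and $U_-=2U-U_+$ is a probability measure. Send $\pm1$ to a draw from $U_\pm$. Both laws are exchangeable, so they can be sampled by first drawing the number of positive signs. □

### A.3. The reduction

Fix an integer $d\ge1$, and let $K\le N\le n^{O(1)}$ with $K\to\infty$. Put

$$K'=K/(4d),\qquad \omega=K/(N\log n).$$

The *level* of a subject is the largest $j\in\{0,\dots,d\}$ with $\eta_w\le\omega^j$. Let $m_j=n\mathbb E[\eta_w1\{\text{level}=j\}]$ be the expected number of members at level $j$.

**Proposition A.3.** *Suppose that Condition 1 holds, and that*

*(a) $m_j=o(LK^j)$ for $j=0,\dots,d$;*

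*(b) some $h=h_n\in\{1,\dots,d\}$ satisfies $(K')^h\ge k$ and $k(N/K)^h=o(p)$.*

*Then any polynomial-time learner yields a test for the planted clique problem of order $2d$ with parameters $(N,K)$. The test runs in time polynomial in $n$, has type I error $o(1)$, and has power at least $P(|J(\hat f)|\ge\theta\log^2n)-o(1)$.*

Unfolding a hypergraph into a single matrix appears in [1]. Average-case assumptions were used to rule out improper learning in [5]. The new step is the family of row pools below and its matching with the levels.

*Proof.* Split $[N]$ into blocks $V_1,\dots,V_{2d}$ of nearly equal size. Regard the signs of the sets with one vertex in each block as a matrix, with rows indexed by $V_1\times\dots\times V_d$ and columns by $V_{d+1}\times\dots\times V_{2d}$. The test has four steps.

1. Apply Lemma A.2 independently to every entry. This replaces each row by $L$ rows, called its clones.

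2. Draw $w_1,\dots,w_n$ independently from $(1-\varepsilon)F_0+\varepsilon F_1$. Mark each subject independently with probability $\eta_w/\omega^j$, where $j$ is its level. Let $B_j$ be the set of marked subjects at level $j$.

3. Enumerate all *anchors* $v_i\in V_i$, $1\le i\le2d$, and $v_0\in V_1\setminus\{v_1\}$. Let $V_i'$ be $V_i$ with the anchors removed. For $j=0,\dots,d$, row pool $j$ consists of the clones of the rows in
$$V_1'\times\dots\times V_j'\times\{v_{j+1}\}\times\dots\times\{v_d\}.$$
The column pool is
$$V'_{d+1}\times\dots\times V'_{d+h}\times\{v_{d+h+1}\}\times\dots\times\{v_{2d}\}.$$
The row pools are disjoint, and none contains a clone of the *reserved row* $(v_0,v_2,\dots,v_d)$. Put each pool in an independent uniformly random order.

4. For each choice of anchors, enumerate all nonnegative integers $M_j\le|B_j|$, $0\le j\le d$, and $M\le p$ that do not exceed the corresponding pool sizes. For each choice, run the following *trial* with fresh randomness.
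   - Assign the first $M_j$ rows of pool $j$ to subjects in $B_j$ by a uniformly random injection. Assign the first $M$ columns of the column pool to variables in $[p]$ in the same way.
   - Fill all other entries of the $n\times p$ design with fair signs, and run the learner to obtain $\hat f$.
   - Form $L$ further rows from the clones of the reserved row, using the same column assignment and fresh fair signs elsewhere. Validate $\hat f$ on them.

The test rejects $H_0$ if any trial accepts. Since $d$ is fixed, there are $n^{O(1)}$ trials.

*Type I error.* Under $H_0$, the validation rows of each trial are exactly uniform and independent of that trial's $\hat f$. Lemma A.1 and a union bound give type I error at most $n^{O(1)}e^{-\log^2n/16}=o(1)$.

*Power.* Condition on the clique. With probability $1-o(1)$ it has at least $K'+2$ vertices in each block, and we assume this. Fix anchors inside the clique. Call a row, a clone or a column *planted* if all its vertices lie in the clique. By Lemma A.2, at a cost of $N^{2d}e^{-\log^2n/20}=o(1)$ in total variation, we may take all cloned entries to be independent, with mean $\theta$ where a planted clone meets a planted column and mean $0$ elsewhere.

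Row pool $j$ has $T_j\le LN^j$ rows, of which $G_j\ge L(K')^j$ are planted. For the analysis only, draw independent $k_j\sim\mathrm{Binomial}(|B_j|,\omega^j)$. Let $M_j^*$ be the length of the shortest prefix of pool $j$ with exactly $k_j$ planted rows. Let $M^*$ be the length of the shortest prefix of the column pool with exactly $k$ planted columns.

We claim that, with probability $1-o(1)$, these numbers exist and specify one of the trials. Since $\mathbb Ek_j=m_j$, assumption (a) and Markov's inequality give $k_j\le G_j$ with probability $1-o(1)$. Every row of pool $0$ is planted, so on this event $M_0^*=k_0=|B_0|$. For $j\ge1$, the $i$th planted row has expected position $i(T_j+1)/(G_j+1)\le i(N/K')^j$. Therefore

$$
\mathbb E\big[M_j^*1\{k_j\le G_j\}\mid B_j\big]\le|B_j|\,(\omega N/K')^j=|B_j|\,(4d/\log n)^j .
$$

By Markov's inequality, $M_j^*\le|B_j|$ with probability $1-o(1)$. Similarly, (b) shows that $M^*$ exists and that $\mathbb EM^*\le k(N/K')^h=o(p)$. This proves the claim.

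The starred numbers depend only on the clique, the outcomes, the marks, the orders and the $k_j$. Condition on all of these, on the event in the claim, and consider the starred trial. The subjects who receive planted rows form independent uniform $k_j$-subsets of the sets $B_j$. Declare them members. The variables that receive planted columns form an independent uniform $k$-set $S$. Given these sets, the design entries are independent, with mean $\theta$ for members on $S$ and mean $0$ otherwise. The validation rows are independent member rows.

Now consider data generated by this description whether or not the event in the claim holds. Their law differs from that of the starred trial by $o(1)$ in total variation. A uniform subset of $B_j$ of size $k_j$ contains each element independently with probability $\omega^j$. Hence, given the outcomes, the labels are independent with success probabilities $(\eta_w/\omega^j)\omega^j=\eta_w$. This is exactly model (1) with uniform $S$. By Lemma A.1, the starred trial accepts with probability at least $P(|J(\hat f)|\ge\theta\log^2n)-o(1)$. □

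### A.4. Proof of Theorem 3.2

Take $N=\lceil n^{c/2}\rceil$, $\xi=1/(4d)$ and $K=\lfloor N^{1/2-\xi}\rfloor$. We verify the assumptions of Proposition A.3.

At a level $j<d$ we have $\eta_w>\omega^{j+1}$, so $m_j\le n_w/\omega^{j+1}$. Since $1/2+(2j+1)\xi\le1$,

$$
\frac{m_j}{LK^j}\le2\theta^2n_w(\log n)^{d+2}\,\frac NK\Big(\frac N{K^2}\Big)^j=O\big(n^{-c}N(\log n)^{d+2}\big)\to0 .
$$

For the last level, $K\ge N^{1/4}$ gives $K^d\ge n^{5/4}$, while $m_d\le n$. This proves (a).

Let $h\ge1$ be the least integer with $(K')^h\ge k$. Then $h\le d$ and $(K')^h\le kK'$. Hence

$$
k(N/K)^h=kK^h(N/K^2)^h=O(k^2KN^{2\xi d})=O(k^2N)=o(p),
$$

which proves (b).

The resulting test runs in time polynomial in $N$. Suppose that the probability in (4) stayed bounded away from zero along a subsequence. Supplying the corresponding $n$ as advice would give a test whose error sum is bounded away from one for infinitely many $N$. This contradicts HPC$_{2d}$. □

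### A.5. Proof of Theorem 3.3

For $T\subset[p]$ with $|T|\le k$, let $P_T$ be the law of the sample together with $L$ extra member rows $x'_a$, when the active set in (1) is $T$. Let $\eta_T$ be the corresponding probability of membership given $(x,w)$. For $j\notin T$,

$$
\frac{dP_{T\cup\{j\}}}{dP_T}=\prod_{i\le n}\{1+\theta\eta_T(x_i,w_i)x_{ij}\}\prod_{a\le L}(1+\theta x'_{aj}).
$$

Under $P_T$, the columns outside $T$ are independent, uniform, and independent of $(x_T,w)$. So the ratios for two different $j$ have product moment $1$. Each has second moment $(1+\theta^2\mathbb E\eta_T^2)^n(1+\theta^2)^L$. The law of $(\delta,x_T,w)$ is the same for every active set containing $T$, so Jensen's inequality gives $n\mathbb E\eta_T^2\le n_{xw}$. Consequently

$$
\chi^2\Big(\frac1{p-|T|}\sum_{j\notin T}P_{T\cup\{j\}}\ \Big\|\ P_T\Big)\le\frac{e^{\theta^2(n_{xw}+L)}}{p-k}=\frac{n^{o(1)}}p .
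$$

Let $\bar P_i$ be the average of $P_T$ over $|T|=i$. By convexity and the triangle inequality,

$$
\mathrm{TV}(\bar P_k,\bar P_0)\le\sum_{i=1}^k\mathrm{TV}(\bar P_i,\bar P_{i-1})\le kn^{o(1)}/\sqrt p\to0 .
$$

Under $\bar P_0$, the extra rows are uniform and independent of the sample, so validation of $\hat f$ accepts with probability $o(1)$. The same then holds under $\bar P_k$. The second part of Lemma A.1 gives (4). □

### A.6. Proof of Lemma 3.4

The log-likelihood ratios of members against nonmembers are

$$
\Lambda_x=\mu\sum_{j\in S}x_j-k\log\cosh\mu,\qquad\Lambda_w=t(\Delta y-\Delta^2/2).
$$

Let $(\Lambda,s)$ be one of $(\Lambda_w,r)$, $(\Lambda_x,g)$ and $(\Lambda_x+\Lambda_w,r+g)$. The corresponding membership probability is $\eta=\pi(\operatorname{logit}\varepsilon+\Lambda)$, and $\mathbb E\eta^2=\varepsilon\mathbb E_1\eta$. For $\lambda\in[0,1]$,

$$
\mathbb E_1e^{\lambda\Lambda_x}=\Big\{\frac{\cosh((1+\lambda)\mu)}{\cosh^{1+\lambda}\mu}\Big\}^k,\qquad\mathbb E_1[e^{\lambda\Lambda_w}\mid t]=e^{t\lambda(1+\lambda)\Delta^2/2}.
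$$

Since $\mu\to0$, we get $\mathbb E_1e^{\lambda\Lambda}=n^{s\lambda(1+\lambda)+o(1)}$, and the same holds given $t=1$. The inequality $\pi(u)\le e^{\lambda u}$ now gives $n\mathbb E\eta^2\le n^{\nu(b,s)+o(1)}$.

For the lower bound, let $\lambda$ be the minimizer in the definition of $\nu(b,s)$, and put $u=(1+2\lambda)s-b$. The first-order conditions give $\lambda u=\min(0,u)$. Condition on $\delta=t=1$ and tilt the law by $e^{\lambda\Lambda}$. Under the tilted law, $\Lambda$ has mean $((1+2\lambda)s+o(1))\log n$ and variance $O(\log n)$. Let $\mathcal G$ be any event of tilted probability at least $1/3$ on which $\Lambda=((1+2\lambda)s+o(1))\log n$. Such events exist by Chebyshev's inequality. Undoing the tilt,

$$
\mathbb E_1[\eta1_{\mathcal G}1\{t=1\}]\ge n^{s\lambda(1+\lambda)-\lambda(1+2\lambda)s+\min(0,u)-o(1)}=n^{s\lambda(1+\lambda)-b\lambda-o(1)}.\tag{5}
$$

This proves the claims for $n_w$, $n_x$ and $n_{xw}$.

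Finally, $n_*=n_{xw}-n_x\le n_{xw}$. The identity $\eta_{xw}-\eta_x=\eta_{xw}(1-\eta_x)(1-e^{-\Lambda_w})$ gives

$$
n_*=n\varepsilon\,\mathbb E_1\big[\eta_{xw}(1-\eta_x)^2(1-e^{-\Lambda_w})^2\big].
$$

Under the tilt for $s=r+g$, we have $y\sim N((1+\lambda)\Delta,1)$ and $\Lambda_x/\log n\to(1+2\lambda)g$ in probability. So we may also require on $\mathcal G$ that $y\ge\Delta$ and $\Lambda_x\le((1+2\lambda)g+o(1))\log n$. The first requirement bounds $1-e^{-\Lambda_w}$ away from zero. For the second, note that $(1+2\lambda)g\le b$: this follows from $u\le0$ when $\lambda>0$, and from $g\le b$ when $\lambda=0$. Hence $1-\eta_x\ge n^{-o(1)}$ on $\mathcal G$, and (5) gives the lower bound on $n_*$. □

### A.7. Proof of Theorem 3.5

Let $\varphi_x$ be the true conditional density of $w$ given $x$. Write $H^2(\varphi,\psi)=\int(\sqrt\varphi-\sqrt\psi)^2$. We first bound the cost of ignoring predictive variables.

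**Lemma A.4.** *There is an absolute constant $c_0>0$ with the following property under Condition 2. Suppose that a conditional density $\psi_x$ does not depend on $x_A$, where $A\subset S$ and $|A|=m\ge1$. Then the likelihood ratio $R=\prod_i\psi_{x_i}(w_i)/\varphi_{x_i}(w_i)$ satisfies*

$$\mathbb E\sqrt R\le\exp(-c_0mn_*/k).$$

*Proof.* Obtain $x'$ from $x$ by redrawing $x_A$ from its conditional law given the other covariates. Then $x'$ has the law of $x$ and $\psi_{x'}=\psi_x$. Therefore

$$\mathbb EH^2(\varphi_x,\varphi_{x'})\le4\,\mathbb EH^2(\varphi_x,\psi_x).$$

Put $D=\sum_{j\in A}(x_j-x'_j)$ and $a=e^{-\mu D}-1$. By (2),

$$
\Big|\frac{\varphi_{x'}(w)}{\varphi_x(w)}-1\Big|=\frac{|a|\,|\eta_{xw}-\eta_x|}{1+a\eta_x}\ge(1-e^{-\mu|D|})\,|\eta_{xw}-\eta_x|.
$$

If $|z-1|\ge v$ with $z\ge0$ and $0\le v\le1$, then $|\sqrt z-1|\ge v/3$. Hence

$$
H^2(\varphi_x,\varphi_{x'})\ge\tfrac19(1-e^{-\mu|D|})^2\,\mathbb E[(\eta_{xw}-\eta_x)^2\mid x].
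$$

Given $x$, the law of $x'_A$ is a mixture of two product laws, with means $0$ and $\theta$. Under either one, $D$ has variance $V\ge m/2$ and fourth central moment at most $3V^2+4V\le11V^2$. Thus $\mathbb ED^4\le88(\mathbb ED^2)^2$ under either law. The Paley–Zygmund inequality gives $P(|D|\ge\sqrt m/2\mid x)\ge1/352$.

It follows that $\mathbb EH^2(\varphi_x,\psi_x)$ is at least an absolute constant times $\min(1,m\mu^2)\,n_*/n$. Since $k\mu^2\ge1$, the minimum is at least $m/k$. The lemma follows from $\mathbb E\sqrt R=\{1-\mathbb EH^2(\varphi_x,\psi_x)/2\}^n$. □

*Maximum likelihood.* At most $(kp)^m$ sets of size $k$ miss exactly $m$ elements of $S$. By Lemma A.4 and Markov's inequality, the error probability is at most $\sum_{m\ge1}(kp)^me^{-c_0mn_*/k}$. This tends to zero, because Lemma 3.4 shows that $n_*/k$ grows polynomially in $n$.

*The posterior.* We use the standard prior mass and covering argument. Put $\ell=k\log n$, and let $R(\vartheta)$ be the likelihood ratio of a parameter $\vartheta$ against the truth. We work on the event $\max_i|y_i|\le n$, whose probability tends to one. The log-density of one observation has derivative at most $1$ in absolute value in each $\gamma_j$. Its derivatives in $\beta,\alpha_1,\alpha_2$ and $\sigma$ are

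$$
O\big\{(1+\sigma^{-3})(n+|\beta|+|\alpha_1|+|\alpha_2|)^2\big\}.\tag{6}
$$

Consider the parameters that have the true inclusion pattern and all coordinates within $n^{-4}$ of the truth. They satisfy $R\ge e^{-1}$. Their prior mass is $e^{-O(\ell)}$, because $\log(1/q)$, $\log\tau$ and $\Delta^2$ are $O(\log n)$ and the true coefficients in (2) have squared norm $O(\log^2n)$. Thus, for some constant $C_1$,

$$
\int R\,d\Pi\ge e^{-C_1\ell}.\tag{7}
$$

Let $\mathcal T$ be the set of parameters whose included coordinates satisfy

$$
|I|\le C_2\ell/\log k,\qquad\max_j|\gamma_j|\le n\tau,\qquad|\log\sigma|\le C_2\ell,\qquad|\beta|,|\alpha_1|,|\alpha_2|\le e^{2C_2\ell}.
$$

For $s\ge k$ we have $\Pi(|I|\ge s)\le(epq/s)^s\le k^{-s/2}$. Together with the normal and inverse gamma tails, this gives $\Pi(\mathcal T^c)\le e^{-(C_1+1)\ell}$ for a large constant $C_2$. Since $\mathbb E\int_{\mathcal T^c}R\,d\Pi=\Pi(\mathcal T^c)$, inequality (7) shows that the posterior mass of $\mathcal T^c$ tends to zero in probability.

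For each inclusion pattern, cover $\mathcal T$ by a grid of mesh $n^{-3}$ in the $\gamma_j$ and mesh $e^{-10C_2\ell}$ in the other four parameters. By the derivative bounds, including (6), moving to a nearest grid point changes $\log R$ by at most $1$. The total number of grid points is at most $e^{C_3\ell\log n}$ for some constant $C_3$.

Call a parameter *bad* if $|S\setminus I|\ge Ck\ell\log n/n_*$. By Lemma A.4, the probability that some bad grid point has $R\ge e^{-(C_1+1)\ell}$ is at most

$$
\exp\{C_3\ell\log n+(C_1+1)\ell/2-c_0C\ell\log n\}.
$$

This tends to zero for large $C\ge C_2$. Outside this event, (7) bounds the posterior mass of the bad part of $\mathcal T$ by $e^{1-\ell}$. This proves the displayed statement of the theorem. The claims about the size of the bound follow from Lemma 3.4. □

### A.8. Proof of Theorem 3.6

Condition 2 gives $\theta^2=n^{-\kappa+o(1)}$ and $L=n^{\kappa+o(1)}$.

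*Parts 1 and 2.* Given the treatment assignments, the treated subjects are a sample from (1) with $F_\delta=N(\delta\Delta,1)$, for which $\eta_w$ increases with $y$. With probability tending to one there are at least $n/3$ of them. Since $\mathbb E[\eta_w^2\mid t=1]\ge\varepsilon^2=\mathbb E[\eta_w^2\mid t=0]$, their effective sample size is then at least $n_w/3$. Part 1 follows from Theorem 3.1 and Lemma 3.4. Part 2 follows from Theorem 3.3 and Lemma 3.4.

*Part 3.* By Lemma 3.4, Theorem 3.2 applies for a small $c$. This proves the claim about learners. Let

$$\mathcal I_S=\{I:|I\cap S|\ge k/2,\ |I|\le Ck\log n/\log k\}.$$

By (3), $J(f_I)\to1$ uniformly over $\mathcal I_S$. Theorem 3.5 shows that $\mathcal I_S$ has posterior probability tending to one. If $\hat I$ is computed in polynomial time, then $f_{\hat I}$ is the output of a polynomial-time learner, so $P(\hat I\in\mathcal I_S)\to0$. The total variation distance therefore tends to one in probability.

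*Part 4.* Choose $a'$ and $a$ with

$$\max(\kappa,1-b-\kappa)<a'<a<b-r-2\sqrt{r(1-b)}.$$

We apply Proposition A.3 with $d=h=1$, $N=\lceil n^{a+a'}\rceil$ and $K=\lfloor N^{a'/(a+a')}\rfloor$. The exponent $a'/(a+a')$ is below $1/2$. We have $K=n^{a'+o(1)}$ and $\omega=n^{-a+o(1)}$. Assumption (b) holds because $\kappa<a'$, $a<1$ and $p\ge kn$. Also $m_1\le n^{1-b}=o(LK)$.

It remains to bound $m_0$. A subject at level $0$ is treated and has $\Lambda_w\ge(b-a-o(1))\log n$. For treated members, $\Lambda_w\sim N(\Delta^2/2,\Delta^2)$. Since $b-a-r>2\sqrt{r(1-b)}$,

$$
m_0\le n^{1-b}\exp\Big\{-\frac{(b-a-r-o(1))^2\log^2n}{2\Delta^2}\Big\}\to0 .
$$

Thus (a) holds. As in Section A.4, HPC$_2$ implies (4), and the rest of the proof of part 3 is unchanged.

*Part 5.* Let $P_x$ be the law of $x$ in (1) and let $Q$ be the uniform law. Then $dQ/dP_x=(1-\eta_x)/(1-\varepsilon)$. By Lemma 3.4 and $\nu(b,g)<0$,

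$$
n\,\chi^2(Q\,\|\,P_x)\le n_x/(1-\varepsilon)^2\to0 .
$$

The two models have the same conditional law given $x$. So for each $S$, their samples are within $o(1)$ in total variation.

Under the uniform design, the law of a member's covariates has density proportional to $1-\eta_x$ with respect to its law in (1). Since $\mathbb E_1\eta_x=n_x/(n\varepsilon)\to0$, these two laws are within $o(1)$. The prevalence is $(1+o(1))\varepsilon$, so the law of a nonmember's covariates is within $o(1)$ of $Q$. Hence $J(f)$ changes by $o(1)$ uniformly in $f$, and all the statements transfer. □
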